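\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\mP{\mathbb{P}}
\def\mE{\mathbb{E}}
\def\cE{{\cal E}}
\def\cU{{\cal U}}
\def\eps{\epsilon}
\def\T{\intercal}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Local Exchange Chains for Determinantal Point Processes\\ and Random Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anari, Oveis Gharan and Rezaei proved rapid mixing for a Markov chain that samples a determinantal point process by exchanging arbitrary pairs of elements. We ask what happens when only neighboring elements may be exchanged. For projection processes, we bound the relaxation time of such chains by comparing two matrices on the fundamental circuits of a random sample.

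Our main application is the uniform spanning tree of a wired box of side $\ell$ in $\Z^d$, where every two edges with a common endpoint attempt an exchange at rate one. Local exchange dynamics usually need time $\ell^2$ to relax. We show that this one relaxes in time $O(\log \ell)$ for $d\geq5$ and $O(\log^2\ell)$ for $d=4$, which is optimal up to these logarithms. For every $d\geq 2$ it mixes from any initial tree in time $O(\ell^{2-c})$ for some $c=c(d)>0$.
\end{abstract}

\section{Introduction}
Let $L\in\R^{n\times n}$ be a positive semidefinite matrix of rank $k$. The {\em $k$-determinantal point process} ($k$-DPP) with {\em ensemble matrix} $L$ is the probability distribution on the $k$-subsets of $[n]$ given by
$$ \mu(S)\propto\det(L_S),$$
where $L_S$ denotes a principal submatrix. Since the rank is exactly $k$, we have $\mu(S)=\det(K_S)$, where $K$ is the orthogonal projection onto the range of $L$. So the same distribution has many ensemble matrices, and $L$ may be sparse even when $K$ is dense. Let $0<\sigma_1\leq\dots\leq\sigma_k$ be the nonzero eigenvalues of $L$. Let $\Omega$ be the support of $\mu$; we assume $|\Omega|\geq2$. We abbreviate $S\setminus\{i\}$ and $S\cup\{j\}$ to $S-i$ and $S+j$.

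Anari, Oveis Gharan and Rezaei \cite{AOR16} studied the Metropolis chain that proposes a uniformly random exchange $S\to S-i+j$. Building on \cite{FM92}, they showed that its spectral gap is at least $1/(2kn)$ for every homogeneous strongly Rayleigh distribution, and hence for $\mu$. Their theorem has been sharpened \cite{HS23}, and its analogue for the down-up walk is now understood for all matroids \cite{ALOV19,CGM21,ALOVV21}. All of these chains may exchange any two elements.

In this paper we ask which exchanges are needed. If the elements are laid out in space, can we keep only the exchanges between neighbors, and at what cost? The induction of \cite{AOR16} does not apply to this question, because conditioning can leave two distant elements as the only undecided ones.

We work in continuous time. An {\em $L$-chain} is a Markov chain on $\Omega$ that jumps from $S$ to $T=S-i+j\in\Omega$ at a rate $Q(S,T)$ given by one of the following two rules.
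\begin{enumerate}[i)]
\item {\em Square root rule.} Set $Q(S,T)=|L_{ij}|\sqrt{\mu(T)/\mu(S)}$.
\item {\em Metropolis rule.} Fix a decomposition $L=\sum_a L_a$, where $L_a\succeq0$ vanishes outside $B_a\times B_a$ for a set $B_a\subseteq[n]$. With $\norm{\cdot}$ the operator norm, set
$$ Q(S,T)=\min\{1,\mu(T)/\mu(S)\}\cdot\sum_{a:\ i,j\in B_a}\norm{L_a}.$$
\end{enumerate}
Both rules give chains that are reversible with respect to $\mu$. Up to a change of time, the chain of \cite{AOR16} is the Metropolis rule with $L=K$ and the single block $[n]$. We write $P_t=e^{tQ}$ for the transition probabilities and $\lambda$ for the Poincar\'e constant, or spectral gap. The {\em relaxation time} is $1/\lambda$.

\begin{definition}[Mixing Times]
For $0<\eps<1$, the worst-case and the average-case mixing times are
\begin{align*}
\tau(\eps)&:=\inf\{t:\ \max_{S\in\Omega}\norm{P_t(S,\cdot)-\mu}_{\TV}\leq\eps\},\\
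\bar\tau(\eps)&:=\inf\{t:\ \mE_{S\sim\mu}\norm{P_t(S,\cdot)-\mu}_{\TV}\leq\eps\}.
\end{align*}
\end{definition}

Our bounds involve two parameters. The first enters only through its logarithm:
$$ \Delta:=\max\Big\{2,\ \max_{S\in\Omega}\sum_{i\in S,\,j\notin S}\frac{\mu(S-i+j)}{\mu(S)}\Big\}.$$
If $\mu$ is uniform on $\Omega$, then $\Delta\leq n^2$. For the second, let $U$ be a set of size $k+1$ and put
$$ C(U):=\{j\in U:\ U-j\in\Omega\}.$$
If $U=S+j$ with $S\in\Omega$, this is the fundamental circuit of $j$ with respect to $S$. Define
$$ \Lambda(U):=\min\{x\geq0:\ K_{C(U)}\preceq x\,L_{C(U)}\},\qquad \Lambda^*(S):=\max_{j\notin S}\Lambda(S+j),$$
with $\Lambda(U)=0$ if $C(U)$ is empty. Always $\Lambda(U)\leq1/\sigma_1$, but $\Lambda(U)$ can be far smaller when the eigenvectors of $L$ with small positive eigenvalues are spread out. Our main theorem says that only the circuits of a {\em random} sample matter, provided that $\Lambda^*$ has an exponential tail.

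\begin{theorem}\label{thm:main}
Suppose that $\kappa>0$ and $M\geq1$ satisfy
\begin{equation}\label{eq:tail}
\mP_{S\sim\mu}[\Lambda^*(S)>\kappa s]\leq Me^{-s}\qquad\text{for all }s\geq0.
\end{equation}
Then, for every $L$-chain and every $0<\eps<1$,
$$ \frac1\lambda\leq 2\kappa\log(5nM\Delta),\qquad \bar\tau(\eps)\leq\kappa\log\Big(\frac{2n^3M}{\eps^2}\Big)\log\Big(\frac n\eps\Big).$$
\end{theorem}

The next theorem needs no hypothesis. It also converts any bound on $\lambda$ into a bound on the worst-case mixing time, without the usual factor $\log(1/\mu(S))$.

\begin{theorem}\label{thm:spectral}
Let $E_r=\sigma_1+\dots+\sigma_r$. Every $L$-chain satisfies $\lambda\geq\sigma_1$, $\bar\tau(\eps)\leq\sigma_1^{-1}\log(n/\eps)$, and
$$ \tau(\eps)\leq\frac2\lambda\log\Big(\frac{16}\eps\Big)+4\log\Delta\cdot\sum_{r=1}^k\min\Big\{\frac1\lambda,\frac1{E_r}\Big\}.$$
\end{theorem}

For the square root rule, the inequality $\lambda\geq\sigma_1$ is essentially known. Bravyi, Carleo, Gosset and Liu \cite{BCGL23} showed how the spectral gap of a quantum Hamiltonian passes to a Markov chain that samples its ground state (see also \cite{BGL22}), and $\lambda\geq\sigma_1$ is the free fermion case of that principle. The point of Theorem~\ref{thm:main} is that the chain can be much faster than the gap of the Hamiltonian suggests.

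\subsection{Random Spanning Trees and the Rotation Chain}
Let $G$ be a connected loopless multigraph with edge set $[n]$ and $k+1$ vertices, which is not a tree. We designate as {\em pivots} either all vertices, or all vertices except a {\em root} $o$. The {\em rotation chain} on the spanning trees of $G$ is the following. For every pivot $v$ and every pair of edges at $v$ there is a clock of rate one. When it rings, we exchange the two edges, provided that exactly one of them is in the tree and the result is again a spanning tree.

Let $X$ be the signed edge-vertex incidence matrix of $G$, restricted to the columns of the pivots, and let $L=XX^\T$. Then $L$ has rank $k$, and $\mu$ is the uniform distribution on spanning trees. For $i\neq j$, $|L_{ij}|$ is the number of pivots that the edges $i,j$ share. So the rotation chain is the $L$-chain with the square root rule. In the rooted case, let $\Gamma=(X^\T X)^{-1}$ be the Green function, and define the {\em bubble sum}
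$$ B:=\max_{x\neq o}\sum_{v\neq o}\deg(v)\,\Gamma(x,v)^2.$$
Sums of this kind are a standard measure of high-dimensionality in the study of spanning trees; see, e.g., \cite{MNS21}.

\begin{theorem}\label{thm:graphs}
If all vertices are pivots, then $\lambda$ is at least the second smallest eigenvalue of the Laplacian of $G$, with equality for cycles and complete graphs. If $G$ is rooted, then
$$ 1/\lambda\leq 8B\log(10n^5),\qquad \bar\tau(\eps)=O(B\log^2(n/\eps)).$$
\end{theorem}

The {\em wired box} of side $\ell$ is obtained from $\Z^d$ by merging all vertices outside $\{1,\dots,\ell\}^d$ into a root and deleting the loops. The root is not a pivot, so every move exchanges two touching edges of the lattice.

\begin{theorem}\label{thm:lattice}
Fix $d\geq2$ and let $\ell\to\infty$. The rotation chain on the wired box satisfies $\frac1{16d}\leq\frac1\lambda\leq\rho$, where
$$ \rho=\begin{cases}
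\ell^{5/4+o(1)} & \text{if } d=2,\\
O(\ell\log\ell) & \text{if } d=3,\\
O(\log^2\ell) & \text{if } d=4,\\
O(\log\ell) & \text{if } d\geq5.
\end{cases}$$
Moreover, $\bar\tau(1/\ell)=O(\rho\log\ell)$ and $\tau(1/\ell)=O\big(\rho^{2/(d+2)}\,\ell^{2d/(d+2)}\log\ell\big)$.
\end{theorem}

Thus, for $d\geq4$, almost every initial tree is forgotten after polylogarithmically many attempted moves per edge. The exponent of $\ell$ in the worst-case bound is $13/8$ for $d=2$, $8/5$ for $d=3$, and $2d/(d+2)$ for $d\geq4$.

For comparison, nearest neighbor exchange dynamics for a high temperature lattice gas have relaxation time of order $\ell^2$ \cite{LY93}. For the rotation chain, simulating each exchange of \cite{ALOV19} by rotations along the fundamental cycle gives $1/\lambda=O(\ell^{2d})$, and the Hamiltonian gap gives $1/\lambda=O(\ell^2)$. In the plane, Temperley's bijection turns the flips of a domino tiling into a subset of the rotations, and for flips on a square Laslier and Toninelli \cite{LT15} proved a mixing time of $\ell^{2+o(1)}$. On infinite graphs, Li and Yu \cite{LY26} recently proved a zero-one law for events that are invariant under edge exchanges. We know of no earlier bound below $\ell^2$ for local dynamics on spanning trees of the lattice.

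We give two more applications, both in discrete time. We use the fact that if every state has total jump rate at most $R$, then $I+Q/R$ is a Markov kernel with spectral gap $\lambda/R$. The first application shows that on every graph a fixed distribution of proposals improves the bound $O(kn)$ of \cite{AOR16} to a nearly linear one.

\begin{corollary}
Let $\mu$ be the uniform spanning tree distribution of a simple connected graph with $n$ edges, so that $K$ is the transfer current matrix. Draw a pair $\{i,j\}$ with probability proportional to $|K_{ij}|$, independently of the current tree, and exchange the two edges if this gives a spanning tree. This chain has relaxation time $O(n\log^2n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:spectral} to the square root rule with $L=K$, so $\sigma_1=1$. The chain is $I+Q/R$ with $R=\sum_{i<j}|K_{ij}|$, and Schild, Rao and Srivastava \cite{SRS18} proved that $\sum_{i,j}|K_{ij}|=O(n\log^2n)$.
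\end{proof}

The second application has nonuniform weights. Let $p\geq1$ and $m\geq p+2$, and let the ground set be the $n=\binom m{p+1}$ faces of dimension $p$ on $m$ vertices. The {\em determinantal hypertree} \cite{Kal83,Lyo09} is the $k$-DPP, $k=\binom{m-1}p$, for which $K$ projects onto the coboundaries. Its weights are the squared orders of homology groups.

\begin{corollary}
Choose a uniformly random face of the hypertree, propose to replace a uniformly random vertex of this face by a uniformly random vertex outside it, and accept with probability $\min\{1,\mu(T)/\mu(S)\}$. This chain has relaxation time at most $(p+1)(p+2)k$.
\end{corollary}
\begin{proof}
The complement of the hypertree is determinantal with projection $I-K$ \cite{Lyo03}. Let $h_a$ range over the boundaries of the $(p+1)$-dimensional faces. The up and down Laplacians of the full simplex add up to $mI$, so $\sum_a h_ah_a^\T=m(I-K)$. Also $\norm{h_a}^2=p+2$. Apply Theorem~\ref{thm:spectral} to the complement with the Metropolis rule $L_a=h_ah_a^\T$. Two faces lie in one common block if they differ in one vertex, and in none otherwise. We get $\lambda\geq m$, and our chain is $I+Q/R$ with $R=(p+2)k(p+1)(m-p-1)$.
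\end{proof}

\subsection{Proof Overview}
Following Lyons \cite{Lyo03}, we write $\mu(S)=\psi(S)^2$, where $\psi$ is the wedge product of the $k$ nontrivial eigenvectors of $L$. A function $f$ on $\Omega$ becomes a vector $f\psi$ in the exterior algebra. We split this vector into {\em levels}, according to how many of the $k$ eigenvectors are missing. The variance of $f$ is the mass of $f\psi$ above level zero. The Dirichlet form of $f$ dominates a sum of terms $z^\T Lz$, one for each $(k+1)$-set $U$. Replacing $L$ by $\sigma_1K$ in each term gives $\lambda\geq\sigma_1$.

To do better we use that $f\psi$ vanishes outside $\Omega$. This forces each $z$ to be supported on the circuit $C(U)$, where $K\preceq\Lambda(U)L$. The difficulty is that $f$ may concentrate its variation on the rare circuits where $\Lambda(U)$ is large. We show that a vector of level $r$ has almost no mass on any event of probability much below $\Delta^{-r}$. By \eqref{eq:tail}, it therefore sees only circuits with $\Lambda(U)\lesssim\kappa r\log(nM\Delta)$. On the other hand, a vector of level $r$ has $r$ times more energy than the Poincar\'e inequality requires. A duality argument makes the two factors of $r$ cancel. The way we split vectors into low and high levels is borrowed from Rumin \cite{Rum11}.

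We remark that the proof needs $L$ to have rank exactly $k$. It does not cover all $k$-DPPs or all strongly Rayleigh distributions. Also, in Theorem~\ref{thm:lattice} we do not claim that the bounds for $d=2,3$, or the worst-case bounds, are sharp.

\section{Background}
\subsection{Markov Chains and the Spectral Profile}
For a chain with rates $Q$ that is reversible with respect to $\mu$, the Dirichlet form and the Poincar\'e constant are
$$ \cE(f)=\frac12\sum_{S\neq T}\mu(S)Q(S,T)(f(S)-f(T))^2,\qquad \lambda=\inf_f\frac{\cE(f)}{\Var_\mu(f)},$$
where $f$ ranges over the nonconstant functions. The {\em spectral profile} $\Phi(v)$ is the same infimum, restricted to nonnegative functions whose support has measure at most $v$. Clearly $\Phi(v)\geq\lambda$.

\begin{theorem}[{\cite[Thm 1.1]{GMT06}}]\label{thm:GMT}
For an irreducible continuous time chain with $\mu_*=\min_{S\in\Omega}\mu(S)$,
$$ \tau(\eps)\leq\int_{4\mu_*}^{4/\eps}\frac{2\,dv}{v\,\Phi(v)}.$$
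\end{theorem}
In \cite{GMT06} this is proved for the larger $L_\infty$ mixing time and for total jump rates at most one. The statement is invariant under rescaling time.

An exchange between $S$ and $T$ determines the $(k+1)$-set $U=S\cup T$. So, for our chains, $\cE(f)=\sum_U\cE_U(f)$, where
$$ \cE_U(f):=\sum_{\{i,j\}\subseteq C(U)}\mu(U-i)\,Q(U-i,U-j)\,(f(U-i)-f(U-j))^2.$$
Here and below, $U$ ranges over the subsets of $[n]$ of size $k+1$.

\subsection{Determinantal Measures and Exterior Algebra}
We refer to \cite{Lyo03} for the facts about exterior algebra used here. The space $\bigwedge^p\R^n$ has an orthonormal basis $(e_S)_{|S|=p}$, and $\phi(S)$ denotes the coordinate of $\phi$ along $e_S$. For $h\in\R^n$ we have $\norm{h\wedge\phi}\leq\norm h\norm\phi$. For $\phi\in\bigwedge^k\R^n$, define $z_U(\phi)\in\R^n$ by
$$ z_U(\phi)_j=(-1)^{|\{i\in U:\ i<j\}|}\,\phi(U-j)\quad\text{for }j\in U,$$
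and $z_U(\phi)_j=0$ for $j\notin U$. Then
\begin{equation}\label{eq:wedge}
(h\wedge\phi)(U)=\langle h,z_U(\phi)\rangle.
\end{equation}

Let $u_1,\dots,u_n$ be an orthonormal basis with $Lu_b=\sigma_bu_b$ for $b\leq k$, and let $\psi=u_1\wedge\dots\wedge u_k$. Then $\mu(S)=\psi(S)^2$. The wedge products $u_I$, $I\subseteq[n]$, form another orthonormal basis of the exterior algebra.

\begin{definition}[Levels]
The level of $u_I$ is $|[k]\setminus I|$. We write $\Pi_r$ for the orthogonal projection onto the span of the $u_I$ of level $r$, and $\Pi_{<r}$, $\Pi_{\leq r}$, $\Pi_{\geq r}$ for the corresponding sums.
\end{definition}
Wedging with $u_b$ lowers the level by one if $b\leq k$, and preserves it if $b>k$.

\begin{fact}
For $\phi,\chi\in\bigwedge^k\R^n$,
\begin{align}
\sum_Uz_U(\phi)^\T Kz_U(\chi)&=\sum_{b\leq k}\langle u_b\wedge\phi,u_b\wedge\chi\rangle=\sum_{r\geq1}r\,\langle\Pi_r\phi,\Pi_r\chi\rangle,\label{eq:Klevels}\\
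\sum_Uz_U(\phi)^\T Lz_U(\phi)&=\sum_{b\leq k}\sigma_b\norm{u_b\wedge\phi}^2\geq\sum_{r\geq1}E_r\norm{\Pi_r\phi}^2.\label{eq:Llevels}
\end{align}
\end{fact}
\begin{proof}
The first equality in each line follows from \eqref{eq:wedge} and the spectral decompositions of $K$ and $L$. For the rest, expand in the basis $(u_I)$. The inner product $\langle u_b\wedge u_I,u_b\wedge u_J\rangle$ is one if $I=J$ and $b\notin I$, and zero otherwise. If $u_I$ has level $r$, there are $r$ such indices $b\leq k$, and their eigenvalues add up to at least $E_r$.
\end{proof}

For $f:\Omega\to\R$, let $f\psi$ be the vector with coordinates $f(S)\psi(S)$ on $\Omega$ and zero elsewhere. The map $f\mapsto f\psi$ is an isometric embedding of $L^2(\mu)$, and $z_U(f\psi)$ is supported on $C(U)$. In $\bigwedge^k\R^n$, level zero is spanned by $\psi$, and $\langle f\psi,\psi\rangle=\mE_\mu f$. Therefore
\begin{equation}\label{eq:var}
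\Var_\mu(f)=\sum_{r\geq1}\norm{\Pi_r(f\psi)}^2.
\end{equation}

\subsection{Loop-Erased Random Walks}
Let $G$ be a rooted graph. For a spanning tree and a vertex $x$, let $\gamma_x$ be the set of vertices other than $o$ on the path from $x$ to $o$. Recall that $\deg(v)\Gamma(x,v)$ is the expected number of visits to $v$ by a simple random walk started at $x$ and stopped at $o$.

\begin{theorem}[\cite{Pem91}]\label{thm:LERW}
In a uniform spanning tree, the path from $x$ to $o$ is distributed as the loop erasure of a simple random walk started at $x$ and stopped at $o$.
\end{theorem}

\begin{theorem}[{\cite{BM10}; \cite{Ken00,Mas09}}]\label{thm:BM}
Let $m_\ell$ be the expected length of the loop erasure of a simple random walk in $\Z^2$, run from the origin until it leaves the disk of radius $\ell$. Then $m_\ell=\ell^{5/4+o(1)}$. There is a constant $c>0$ with the following property. Let $D\subset\Z^2$ be simply connected, with every point within distance $\ell$ of the complement. Then the loop erasure of a walk run from a point of $D$ until it leaves $D$ has length greater than $s\,m_\ell$ with probability at most $2e^{-cs}$, for all $s\geq0$.
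\end{theorem}

We also use the standard estimates \cite[Ch.~4]{LL10} for the Green function of the wired box:
\begin{equation}\label{eq:green}
\Gamma(x,v)=O(\log\ell)\ \text{ if }d=2,\qquad\Gamma(x,v)=O\big((1+|x-v|)^{2-d}\big)\ \text{ if }d\geq3.
\end{equation}

\section{Level Decomposition Argument}
In this section we prove Theorems~\ref{thm:main} and~\ref{thm:spectral} for a fixed $L$-chain. We need four lemmas. The first compares the Dirichlet form with $L$, one circuit at a time.

\begin{lemma}\label{lem:energy}
For every $f$ and $U$, the vector $z=z_U(f\psi)$ satisfies $\cE_U(f)\geq z^\T Lz$.
\end{lemma}

The next two say that vectors of low level cannot concentrate on rare events.

\begin{lemma}\label{lem:spread}
For every $S\in\Omega$, $j\notin S$ and integer $r\geq0$,
$$ \norm{\Pi_{<r}\,e_{S+j}}^2\leq\norm{\Pi_{\leq r}\,e_S}^2\leq2\Delta^r\mu(S).$$
\end{lemma}

\begin{lemma}\label{lem:weighted}
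Assume \eqref{eq:tail} and let $\theta=\log(5nM\Delta)$. For every $\xi\in\bigwedge^{k+1}\R^n$,
$$ \sum_U\Lambda(U)\,\xi(U)^2\leq2\kappa\theta\sum_{r\geq0}(r+1)\norm{\Pi_r\xi}^2.$$
\end{lemma}

The last one handles a random starting state.

\begin{lemma}\label{lem:average}
For every $\Lambda_0>0$ and $0<\eps<1$, at time $t=\Lambda_0\log(n/\eps)$,
$$ \mE_{S\sim\mu}\norm{P_t(S,\cdot)-\mu}_{\TV}\leq\frac\eps2+\frac{n^3}\eps\,\mP_{S\sim\mu}[\Lambda^*(S)>\Lambda_0].$$
\end{lemma}

We first deduce the theorems from the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $f$, and let
$$ \phi=f\psi,\qquad\chi=\sum_{r\geq1}\frac1r\,\Pi_r\phi.$$
Since $z_U(\phi)$ is supported on $C(U)$, the definition of $\Lambda(U)$ and Lemma~\ref{lem:energy} give
\begin{equation}\label{eq:circuit}
\norm{Kz_U(\phi)}^2=z_U(\phi)^\T Kz_U(\phi)\leq\Lambda(U)\,\cE_U(f).
\end{equation}
By \eqref{eq:var}, \eqref{eq:Klevels}, \eqref{eq:circuit} and the Cauchy--Schwarz inequality,
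\begin{equation}\label{eq:duality}
\Var_\mu(f)=\sum_U\langle Kz_U(\phi),Kz_U(\chi)\rangle\leq\sqrt{\cE(f)}\cdot\Big(\sum_U\Lambda(U)\norm{Kz_U(\chi)}^2\Big)^{1/2}.
\end{equation}
By \eqref{eq:wedge}, $\norm{Kz_U(\chi)}^2=\sum_{b\leq k}(u_b\wedge\chi)(U)^2$. We apply Lemma~\ref{lem:weighted} to each $u_b\wedge\chi$, and use $\Pi_r(u_b\wedge\chi)=u_b\wedge\Pi_{r+1}\chi$:
\begin{align*}
\sum_U\Lambda(U)\norm{Kz_U(\chi)}^2&\leq2\kappa\theta\sum_{r\geq0}(r+1)\sum_{b\leq k}\norm{u_b\wedge\Pi_{r+1}\chi}^2\\
&=2\kappa\theta\sum_{r\geq0}(r+1)^2\norm{\Pi_{r+1}\chi}^2=2\kappa\theta\Var_\mu(f).
\end{align*}
The first equality is \eqref{eq:Klevels}, and the second follows from the definition of $\chi$ and \eqref{eq:var}. Substituting into \eqref{eq:duality} gives $\Var_\mu(f)\leq2\kappa\theta\,\cE(f)$, which is the bound on $1/\lambda$.

The bound on $\bar\tau(\eps)$ is Lemma~\ref{lem:average} with $\Lambda_0=\kappa\log(2n^3M/\eps^2)$. Indeed, by \eqref{eq:tail} the probability in that lemma is then at most $\eps^2/(2n^3)$.
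\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Let $\phi=f\psi$. By Lemma~\ref{lem:energy} and \eqref{eq:Llevels},
\begin{equation}\label{eq:energylevels}
\cE(f)\geq\sum_{r\geq1}E_r\norm{\Pi_r\phi}^2.
\end{equation}
With \eqref{eq:var} this gives $\lambda\geq\sigma_1$; in particular, the chain is irreducible. Since $\Lambda^*\leq1/\sigma_1$ everywhere, the bound on $\bar\tau(\eps)$ is Lemma~\ref{lem:average} with $\Lambda_0=1/\sigma_1$.

Next we bound the spectral profile. Let $v_r=1/(4\Delta^{r-1})$, and suppose that $f$ is supported on a set $A$ with $\mu(A)\leq v_r$, where $1\leq r\leq k$. By Cauchy--Schwarz and Lemma~\ref{lem:spread},
$$ \norm{\Pi_{<r}\phi}^2\leq\Big(\sum_{S\in A}|\phi(S)|\,\norm{\Pi_{\leq r-1}e_S}\Big)^2\leq\norm\phi^2\cdot2\Delta^{r-1}\mu(A)\leq\frac12\norm\phi^2.$$
So \eqref{eq:energylevels} gives $\cE(f)\geq E_r\norm\phi^2/2$. It follows that $\Phi(v)\geq\max\{\lambda,E_r/2\}$ for $v\leq v_r$. Lemma~\ref{lem:spread} with $r=k$ also gives $1\leq2\Delta^k\mu(S)$ for all $S\in\Omega$, so $4\mu_*\geq v_{k+1}$.

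Now apply Theorem~\ref{thm:GMT}. The range $v_1\leq v\leq4/\eps$ contributes at most $(2/\lambda)\log(16/\eps)$ to the integral. The range $v_{r+1}\leq v\leq v_r$ contributes at most $4\log\Delta\cdot\min\{1/\lambda,1/E_r\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}
Write $C=C(U)$, $y=z_U(\psi)$, and $f_j=f(U-j)$ for $j\in C$. Both $y$ and $z$ are supported on $C$, where $y_j^2=\mu(U-j)$ and $z_j=f_jy_j$. For $b\leq k$ we have $u_b\wedge\psi=0$, so $\langle u_b,y\rangle=0$ by \eqref{eq:wedge}. Hence $Ly=0$.

Consider the square root rule. The symmetric matrix $(L_{ij}y_iy_j)_{i,j\in C}$ has zero row sums, so
$$ z^\T Lz=-\sum_{\{i,j\}\subseteq C}L_{ij}y_iy_j(f_i-f_j)^2\leq\sum_{\{i,j\}\subseteq C}|L_{ij}|\sqrt{\mu(U-i)\mu(U-j)}\,(f_i-f_j)^2=\cE_U(f).$$

Now consider the Metropolis rule. Since $0\preceq L_a\preceq L$, we have $L_ay=0$. If $B_a\cap C$ is empty, then $z^\T L_az=0$. Otherwise, choose $i^*\in B_a\cap C$ maximizing $\mu(U-i^*)$. Then
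\begin{align*}
z^\T L_az&=(z-f_{i^*}y)^\T L_a(z-f_{i^*}y)\leq\norm{L_a}\sum_{j\in B_a\cap C}\mu(U-j)(f_j-f_{i^*})^2\\
&\leq\norm{L_a}\sum_{\{i,j\}\subseteq B_a\cap C}\min\{\mu(U-i),\mu(U-j)\}\,(f_i-f_j)^2.
\end{align*}
The last inequality holds because, by the choice of $i^*$, the pairs containing $i^*$ already give the previous sum. Summing over $a$ gives $z^\T Lz\leq\cE_U(f)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:spread} and~\ref{lem:weighted}}
\begin{proof}[Proof of Lemma~\ref{lem:spread}]
The $k$-th exterior power of $K+t(I-K)$ multiplies a vector of level $r$ by $t^r$. Its diagonal entries in the basis $(e_S)$ are the principal minors of $K+t(I-K)$. Therefore
$$ \sum_rt^r\norm{\Pi_re_S}^2=\det\big(K_S+t(I-K_S)\big)=\mu(S)\det\big(I+t(K_S^{-1}-I)\big).$$
The matrix $K_S^{-1}-I$ is positive semidefinite, so the coefficient of $t^r$ in the last determinant is at most $(\tr(K_S^{-1}-I))^r$.

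To compute the trace, let $Y$ be the $n\times k$ matrix with columns $u_1,\dots,u_k$, and let $Y_S$ consist of its rows in $S$. Then $K_S=Y_SY_S^\T$ and $Y^\T Y=I$, so $\tr K_S^{-1}$ is the sum of the squared entries of $YY_S^{-1}$. The rows of $YY_S^{-1}$ in $S$ form the identity matrix. For $j'\notin S$ and $i\in S$, Cramer's rule shows that the square of the $(j',i)$ entry is $\mu(S-i+j')/\mu(S)$. Thus $\tr(K_S^{-1}-I)\leq\Delta$, and
$$ \norm{\Pi_{\leq r}e_S}^2\leq\mu(S)(1+\Delta+\dots+\Delta^r)\leq2\Delta^r\mu(S).$$

Finally, $e_{S+j}=\pm e_j\wedge e_S$, and wedging with $e_j$ lowers the level by at most one. Hence $\Pi_{<r}e_{S+j}=\pm\Pi_{<r}(e_j\wedge\Pi_{\leq r}e_S)$, which has norm at most $\norm{\Pi_{\leq r}e_S}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
For $r\geq1$ let $\cU_r=\{U:\ \Lambda(U)>r\kappa\theta\}$. Then
\begin{equation}\label{eq:layers}
\sum_U\Lambda(U)\xi(U)^2\leq\kappa\theta\Big(\norm\xi^2+\sum_{r\geq1}\sum_{U\in\cU_r}\xi(U)^2\Big).
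\end{equation}
Every $U\in\cU_r$ has the form $S+j$ with $S\in\Omega$ and $\Lambda^*(S)>r\kappa\theta$, and each $S$ gives rise to at most $n$ sets $U$. By Lemma~\ref{lem:spread}, \eqref{eq:tail} and the choice of $\theta$,
$$ \sum_{U\in\cU_r}\norm{\Pi_{<r}e_U}^2\leq2\Delta^r\cdot nMe^{-r\theta}\leq2\cdot5^{-r}.$$
Write $\xi(U)=(\Pi_{\geq r}\xi)(U)+\langle\xi,\Pi_{<r}e_U\rangle$. It follows that
$$ \sum_{U\in\cU_r}\xi(U)^2\leq2\norm{\Pi_{\geq r}\xi}^2+4\cdot5^{-r}\norm\xi^2.$$
The sum of the right side over $r\geq1$ is $2\sum_rr\norm{\Pi_r\xi}^2+\norm\xi^2$. Substituting into \eqref{eq:layers} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:average}}
We compare our chain with a faster one. Whenever $S,T\in\Omega$ differ by an exchange and $\Lambda(S\cup T)>\Lambda_0$, add extra jumps from $S$ to $T$ at rate $\Lambda_0^{-1}\min\{1,\mu(T)/\mu(S)\}$. Call the new rates $Q'$, and define $P'_t$ and $\cE'$ accordingly. The new chain is reversible with respect to $\mu$.

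Let $z=z_U(f\psi)$. We claim that $\cE'_U(f)\geq z^\T Kz/\Lambda_0$ for every $U$. If $\Lambda(U)\leq\Lambda_0$, this is \eqref{eq:circuit}, whose proof used only Lemma~\ref{lem:energy}. Otherwise, the extra jumps alone suffice, by Lemma~\ref{lem:energy} applied to the ensemble matrix $K$ with the single block $[n]$. Summing over $U$ and using \eqref{eq:Klevels},
$$ \cE'(f)\geq\frac1{\Lambda_0}\sum_rr\norm{\Pi_r(f\psi)}^2.$$
Since $f\mapsto f\psi$ is an isometric embedding, the Courant--Fischer theorem shows that the $i$-th smallest eigenvalue of $-Q'$ is at least the $i$-th smallest eigenvalue of $\Lambda_0^{-1}\sum_rr\Pi_r$ on $\bigwedge^k\R^n$. In that space, level $r$ has dimension $\binom kr\binom{n-k}r\leq(n^2/4)^r/r!$. By reversibility, at time $t=\Lambda_0\log(n/\eps)$,
$$ \mE_{S\sim\mu}\Big\|\frac{P'_t(S,\cdot)}{\mu(\cdot)}-1\Big\|_{L^2(\mu)}^2=\tr P'_{2t}-1\leq\sum_{r\geq1}\frac{(n^2/4)^r}{r!}\Big(\frac\eps n\Big)^{2r}=e^{\eps^2/4}-1\leq\eps^2.$$
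By Cauchy--Schwarz, $\mE_{S\sim\mu}\norm{P'_t(S,\cdot)-\mu}_{\TV}\leq\eps/2$.

Now start both chains at the same $S\sim\mu$, and couple them so that they agree until the first extra jump. The faster chain is stationary. Its extra jumps have total rate at most $n^2/\Lambda_0$, and they occur only from states with $\Lambda^*>\Lambda_0$. So the chains separate by time $t$ with probability at most
$$ t\cdot\frac{n^2}{\Lambda_0}\cdot\mP[\Lambda^*(S)>\Lambda_0]\leq\frac{n^3}\eps\,\mP[\Lambda^*(S)>\Lambda_0].$$
The lemma follows from the triangle inequality. \qed

\section{Circuits of a Random Spanning Tree}
In this section we prove Theorems~\ref{thm:graphs} and~\ref{thm:lattice}. To verify \eqref{eq:tail}, we bound $\Lambda^*$ by sums along the branches of the tree.

\begin{lemma}\label{lem:branches}
Let $G$ be rooted, and for $x,y\neq o$ let $Z_{x,y}=\sum_{v\in\gamma_x}\Gamma(y,v)$. Then
\begin{enumerate}[1)]
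\item every spanning tree $S$ satisfies $\Lambda^*(S)\leq2\max_{x,y}Z_{x,y}$;
\item a uniform spanning tree satisfies $\mP[Z_{x,y}>2Bs]\leq2e^{-s}$ for all $x,y\neq o$ and $s\geq0$.
\end{enumerate}
\end{lemma}

We prove the lemma after using it.

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
If all vertices are pivots, then $X^\T X$ is the Laplacian of $G$. It has the same nonzero eigenvalues as $L$, so the first claim is $\lambda\geq\sigma_1$. On a cycle, the missing edge performs a random walk with rate one in each direction, so equality holds. On the complete graph with $m$ vertices, a given edge enters the tree at rate $2$ and leaves it at rate $m-2$, whatever the rest of the tree is. Its centered indicator is thus an eigenfunction of $-Q$ with eigenvalue $m=\sigma_1$.

In the rooted case, Lemma~\ref{lem:branches} and a union bound give \eqref{eq:tail} with $\kappa=4B$ and $M=2n^2$. Since $\Delta\leq n^2$, the claims follow from Theorem~\ref{thm:main}.
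\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Here $k=\ell^d$ and $n=\Theta(\ell^d)$. For $d\geq3$, \eqref{eq:green} gives $B=O(\sum_{s=1}^\ell s^{3-d})$. This is $O(\ell)$ for $d=3$, $O(\log\ell)$ for $d=4$, and $O(1)$ for $d\geq5$. As above, \eqref{eq:tail} holds with $\kappa=4B$ and $M=2n^2$.

For $d=2$, Lemma~\ref{lem:branches} and \eqref{eq:green} give $\Lambda^*(S)\leq O(\log\ell)\cdot\max_x|\gamma_x|$. By Theorems~\ref{thm:LERW} and~\ref{thm:BM} and a union bound over $x$, \eqref{eq:tail} holds with $\kappa=\ell^{5/4+o(1)}$ and the same $M$. In all cases, Theorem~\ref{thm:main} gives the bounds on $1/\lambda$ and $\bar\tau(1/\ell)$, with $\rho=2\kappa\log(10n^5)$.

For the lower bound, let $f$ be the indicator that the tree contains a fixed edge of a unit square of the box. Its mean $q$ is the effective resistance of that edge, so $0<q\leq3/4$. The edge leaves the tree at rate at most $4d$. Hence $\cE(f)\leq4dq$ and $\Var_\mu(f)\geq q/4$, which gives $\lambda\leq16d$.

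It remains to bound $\tau(1/\ell)$. The eigenvalues of $X^\T X$ are
$$ \sum_{i=1}^d\Big(2-2\cos\frac{\pi a_i}{\ell+1}\Big)\geq\frac{4\max_ia_i^2}{(\ell+1)^2},\qquad a\in\{1,\dots,\ell\}^d.$$
Among any $r$ vectors $a$, one has a coordinate of size at least $r^{1/d}$. So $\sigma_r\geq4r^{2/d}/(\ell+1)^2$, and $1/E_r=O(\ell^2r^{-1-2/d})$. Let $r_0=(\ell^2/\rho)^{d/(d+2)}$, which is at least one for large $\ell$. Then
$$ \sum_r\min\Big\{\frac1\lambda,\frac1{E_r}\Big\}\leq\rho r_0+O\big(\ell^2r_0^{-2/d}\big)=O\big(\rho^{2/(d+2)}\ell^{2d/(d+2)}\big).$$
Since $1/\lambda\leq\rho r_0$ and $\log\Delta=O(\log\ell)$, Theorem~\ref{thm:spectral} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:branches}}
We start with part (1). Let $j\notin S$ be an edge with endpoints $x,x'$. Then $C(S+j)$ is the cycle that $j$ closes. The set $A$ of pivots on this cycle is contained in $\gamma_x\cup\gamma_{x'}$, where $\gamma_o=\emptyset$. If $z$ is supported on the cycle, then $X^\T z$ is supported on $A$. Since $K=X\Gamma X^\T$,
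$$ z^\T Kz=(X^\T z)^\T\,\Gamma\,(X^\T z)\leq\norm{\Gamma_A}\cdot\norm{X^\T z}^2=\norm{\Gamma_A}\cdot z^\T Lz.$$
The matrix $\Gamma_A$ is symmetric with nonnegative entries, so its norm is at most its largest row sum. Each row sum is at most $2\max_{x,y}Z_{x,y}$, which proves part (1).

For part (2), let $(W_t)$ be a simple random walk, let $t_o$ be its hitting time of $o$, and put $Z=\sum_{t<t_o}\Gamma(y,W_t)$. By Theorem~\ref{thm:LERW}, $Z_{x,y}$ is stochastically dominated by $Z$ for the walk started at $x$. For any starting vertex $w\neq o$, Cauchy--Schwarz gives
$$ \mE_wZ=\sum_{v\neq o}\deg(v)\,\Gamma(w,v)\,\Gamma(y,v)\leq B.$$
We now use the classical moment bound of Kac. Applying the Markov property at times $t_{r-1},\dots,t_1$,
$$ \mE_xZ^r\leq r!\;\mE_x\sum_{t_1\leq\dots\leq t_r<t_o}\ \prod_{i=1}^r\Gamma(y,W_{t_i})\leq r!\,B^r.$$
Therefore $\mE_xe^{Z/(2B)}\leq\sum_{r\geq0}2^{-r}=2$, and part (2) follows from Markov's inequality. \qed

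\end{document}
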